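# Linear, Quadratic and Cubic Error Growth in Least Squares Spline Solutions of Oscillating Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Some profile estimators for ordinary differential equations (ODEs) replace the ODE solution by the spline that minimizes the integrated squared residual. We ask how long the observation window $[0,T]$ can be before this spline loses an oscillating solution. We consider smooth systems with constant parameters, and globally minimizing splines of degree $k$ with uniform knot spacing $h$. While $h^{2k}T^\nu$ is small, the uniform error is $O(h^{2k}T^\nu+h^{k+1/2}T^{\nu/2})$. Here $\nu=1$ for a hyperbolic attracting cycle, $\nu=2$ for a planar family of periodic orbits with a common period, and $\nu=3$ for a general planar family, as in the Lotka-Volterra model. Under explicit nondegeneracy conditions the three exponents are sharp, even if the parameters and initial value are replaced by consistent estimates. The critical numbers of cubic B-splines are then of order $T^{7/6}$, $T^{4/3}$ and $T^{3/2}$. The proofs rest on an expansion of the criterion that holds for every spline and every $T\ge1$.

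**Keywords:** Averaging; B-spline; Error growth; Lotka-Volterra model; Parameter cascade

## 1 Introduction

Oscillating systems in ecology and physiology are often observed over many cycles and described by an ODE

$$\frac{dX}{dt}=F\{X(t),\theta\},\qquad X(0)=x_0,\qquad 0\le t\le T, \tag{1}$$

with state $X(t)\in\mathbb R^m$ and unknown parameter $\theta$. The parameter cascade method of Ramsay et al. (2007) estimates $\theta$ through two nested optimizations. The inner one fits a spline to both the data and the equation, and the outer one selects the parameters. Li, Zhu and Wang (2015) removed the data from the inner step, so that it minimizes the residual of (1) alone. Their Lemma 1 bounds the resulting error on a fixed window, and they reported that the number $q$ of basis functions matters little once it is large enough. We ask how large $q$ must be when the window covers many cycles.

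Earlier work falls into two groups. The first concerns residual minimization. For cubic splines with knot spacing $h$, the approximation term in the bound of Qi and Zhao (2010, Theorem 3.1) is of order $h^3Te^{CT}$. They noticed that simulations show no exponential growth, and explained this for scalar equations by a bound that is nearly linear in $T$. Chung, Krueger and Liu (2021) proved the optimal $L^2$ rate for linear splines, under conditions that bound the product of $T$ and the Lipschitz constant of $F$. For neural networks, Rohrhofer et al. (2023) found empirically that on long windows a curve approaching an equilibrium can have a smaller residual than a fit to the true solution.

The second group concerns time-stepping. Along a periodic orbit, the leading error of a one-step method grows linearly in time if the orbit is hyperbolic and attracting. It grows at most quadratically in a family of periodic orbits of an integrable system (Calvo and Hairer, 1995; Cano and Sanz-Serna, 1997).

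The inner step behaves differently, because it optimizes over the whole window at once. Some orbits are easier to approximate by splines than others, and the minimizer accepts extra residual early in the window in order to reach an easier orbit. If the period depends on the orbit, the resulting phase error can grow like $T^3$. For smooth systems with constant parameters and uniform knots, we prove bounds with growth $T$, $T^2$ and $T^3$ for three types of oscillation. We find the leading term for planar families of periodic orbits over an explicit range of $T$. We also show, under nondegeneracy conditions, that the exponents are sharp and that a consistent outer step cannot improve them. To our knowledge, the sharp dependence on $T$ was not known for any nonlinear oscillator.

Section 2 describes the procedure and Section 3 states the results. Section 4 applies them to the two simulation models of Li et al. (2015), and Section 5 concludes. All proofs are in the supplementary material, which follows Section 5.

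## 2 Estimation Procedure

### 2.1 Set-up and notation

We consider one stable stage, so $\theta$ is constant, and we assume that $F$ is $C^\infty$. The true values are $(\theta_0,x_0)$ and the true solution is $X$. Fix $k\ge1$ and let $T\ge1$ be a multiple of $h$. A *spline* is an $\mathbb R^m$-valued piecewise polynomial of degree $k$ and class $C^{k-1}$ with knots in $h\mathbb Z$. On $[0,T]$ each component has $q=T/h+k$ coefficients.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2[0,T]$. Constants $c,C$ never depend on $h$ or $T$.

### 2.2 Algorithm

Given a parameter and an initial value, the inner step minimizes

$$J(x)=\int_0^T|x'(t)-F\{x(t),\theta\}|^2dt \tag{2}$$

over splines with that initial value. Fixed weights on the components can be absorbed by rescaling the coordinates. We call any such spline $\hat X$ an *inner solution* if $J(\hat X)\le\inf J+h^{2k+1}$. Inner solutions always exist, and they include all global minimizers.

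The outer step chooses values $(\theta_h,x_{0,h})$ whose inner solution fits the data. Our results do not depend on how this choice is made.

## 3 Theoretical Results

### 3.1 Set-up and notation

We suppress $\theta$ when possible. Let $\varphi_t$ be the flow of (1), let $F_n(z)=\partial_t^n\varphi_t(z)|_{t=0}$, and define

$$V(z)=\kappa_k|F_{k+1}(z)|^2,\qquad \kappa_k=\int_0^1\{B_k(\xi)/k!\}^2d\xi,$$

where $B_k$ is the Bernoulli polynomial. For example, $\kappa_1=1/12$ and $\kappa_3=1/30240$. The function $V$ measures how hard the solution through $z$ is to approximate.

We say that $x_0$ lies in a *periodic family* if $m=2$ and the following holds. A neighborhood of the orbit of $x_0$ has coordinates $(E,\psi)$, with $E$ in an interval and $\psi\in\mathbb R/\mathbb Z$, that are smooth in the state and in $\theta$. In these coordinates, for all $\theta$ near $\theta_0$, the ODE reads

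$$E'=0,\qquad \psi'=\omega(E,\theta)>0.$$

We call $E$ the energy and $\psi$ the phase. Our three cases are numbered by their exponents.

- **(A1)** At $\theta_0$, the point $x_0$ is in the basin of a hyperbolic attracting periodic orbit.
- **(A2)** The point $x_0$ lies in a periodic family, and $\omega(\cdot,\theta_0)$ is constant.
- **(A3)** The point $x_0$ lies in a periodic family.

Thus (A2) is a special case of (A3). Under (A3), write $\bar f(e)=\int_0^1f(e,\psi)d\psi$ for the average of $f$ over an orbit. At $\theta_0$ and $e_0=E(x_0)$, let $\omega$ and $\omega'$ denote the frequency and its derivative in $E$, and put

$$P=\bar V(e_0),\quad P'=\bar V'(e_0),\quad D=\overline{|\nabla E|^2}(e_0),\quad G(\psi)=\frac1\omega\int_0^\psi\{V(e_0,\sigma)-P\}d\sigma .$$

The function $G$ is periodic.

### 3.2 Main results

We begin with the expansion of the criterion. Its compact support assumption is removed by localization in the proofs of the theorems.

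**Lemma 1** *Let $F$ be smooth with compact support. For small $h$ there are diffeomorphisms $\Phi(\xi,\cdot)=\mathrm{id}+O(h^{k+1})$, 1-periodic in $\xi$, and a function $V_h=V+O(h)$, both estimates holding with all derivatives in the state, with the following properties.*

*(a) If $y$ solves the ODE, then $\Phi\{t/h,y(t)\}$ is a spline.*

*(b) For any spline $x$ on $[0,T]$, define $y$ by $x(t)=\Phi\{t/h,y(t)\}$, and let $u=y'-F(y)$. Then, with $\varepsilon=h^{k+1/2}+h^{2k}T^{1/2}$,*

$$\Big|J(x)-\|u\|^2-h^{2k}\int_0^TV_h(y)\,dt\Big|\le C\big(h^k\|u\|^2+\varepsilon\|u\|+\varepsilon^2\big). \tag{3}$$

We call $y$ the *averaged path* of $x$, and $u$ its *control*. By (3), the inner step behaves like an optimal control problem, in which it pays $\|u\|^2$ to steer toward smaller values of $V$. The part of the remainder that is proportional to $T$ is only $O(h^{4k}T)$. This precision is what allows us to follow the phase over many cycles.

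**Theorem 1** *Assume (A$\nu$) for some $\nu\in\{1,2,3\}$. There are $c,C>0$ such that, whenever $h^{2k}T^\nu\le c$, every inner solution for $(\theta_0,x_0)$ satisfies*

$$\sup_{0\le t\le T}|\hat X(t)-X(t)|\le C\big(h^{2k}T^\nu+h^{k+1/2}T^{\nu/2}\big).$$

In the next two theorems, $h\to0$ along a sequence, $T$ depends on $h$, and $\hat X$ is an inner solution for arbitrary values $(\theta_h,x_{0,h})\to(\theta_0,x_0)$. Let $X_h$ be the exact solution for these values. Energy and phase refer to the coordinates for $\theta_h$, and phases are lifted continuously to $\mathbb R$.

**Theorem 2** *Assume (A3), put $A=h^{2k}T^3$, and suppose that $A/h\to\infty$ and $h^kT\to0$. There are bounded numbers $I_h$ such that, uniformly for $0\le t\le T$,*

$$E\{\hat X(t)\}-E\{X_h(t)\}=\tfrac32I_h\,h^{2k}(2Tt-t^2)+o(h^{2k}T^2), \tag{4}$$

$$\psi\{\hat X(t)\}-\psi\{X_h(t)\}=\tfrac12\omega'I_h\,h^{2k}(3Tt^2-t^3)+o(h^{2k}T^3). \tag{5}$$

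*With $\psi_T=\psi\{X_h(T)\}$, these numbers satisfy $M_h(I_h)=\min M_h+o(1)$, where*

$$M_h(I)=\frac{3I^2}{D}+P'I+\frac{G(\psi_T+A\omega'I)-G(\psi_T)}{A}.$$

*In particular,*

$$I_h=-\frac D6\{P'+\omega'G'(\psi_T)\}+o(1)\ \text{ if }A\to0,\qquad I_h\to-\frac{DP'}6\ \text{ if }A\to\infty .$$

The error at time $t$ therefore depends on the future, through the window length $T$. When $A$ is bounded, its leading term also involves the point of the cycle at which the window ends.

**Theorem 3** *Suppose that the fitted curve is consistent, in the sense that $T^{-1}\|\hat X-X\|^2\to0$.*

*(i) Assume (A1), and that $F(\cdot,\theta)$ has a zero in a fixed bounded set for all $\theta$ near $\theta_0$. Then $h^{2k}T=O(1)$.*

*(ii) Assume (A2) or (A3), with $P'\ne0$. Then $h^{2k}T^2\to0$.*

*(iii) Assume (A3), with $P'\neq0$ and $\omega'\ne0$. Then $h^{2k}T^3=O(1)$.*

The extra condition in (i) is automatic in the plane, since the cycle persists near $\theta_0$ and encloses an equilibrium.

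Under the respective conditions of Theorem 3, we have now located the critical size of the basis. The condition $q/T^{1+\nu/(2k)}\to\infty$ suffices for uniform accuracy at the true parameters. The condition $q\ge cT^{1+\nu/(2k)}$ is necessary for the parameters, the initial value and the fitted curve all to be consistent. This also covers random estimates, by passing to almost surely convergent subsequences. In case (iii), the reason is that adjusting the parameters can cancel a linear phase error, but not the cubic one in (5).

## 4 Examples

We take $k=3$ in both examples.

### 4.1 The FitzHugh-Nagumo model

This model is $x_1'=c(x_1-x_1^3/3+x_2)$, $x_2'=-(x_1-a+bx_2)/c$. Suppose that the solution approaches a hyperbolic attracting cycle. By Theorem 1, the error is $O(h^6T+h^{7/2}T^{1/2})$ while $h^6T$ is small. This gives an explanation, for an oscillating system, of the absence of exponential growth noticed by Qi and Zhao (2010). By Theorem 3(i), the critical order of $q$ is $T^{7/6}$.

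### 4.2 The Lotka-Volterra model

For $H'=aH-bHL$, $L'=-cL+dHL$ with positive parameters, every nonconstant orbit in the open positive quadrant satisfies (A3), with

$$E=dH-c\log H+bL-a\log L.$$

The frequency and $\bar V$ are real analytic functions of the energy. The frequency is strictly monotone (Waldvogel, 1986). The average $\bar V$ is positive and tends to zero at the equilibrium. Neither function is constant, so $P'\omega'\ne0$ outside a discrete set of energy levels.

At every other level, the critical order of $q$ is $T^{3/2}$. For $h^{-2}\ll T\ll h^{-3}$, the phase error at the end of the window is $-\frac16DP'\omega'h^6T^3\{1+o(1)\}$ cycles. In this range the energy error tends to zero, while the number of cycles gained or lost tends to infinity.

## 5 Summary

A least squares inner step trades accuracy against ease of spline approximation. In the nondegenerate cases above, it follows an oscillation up to a horizon of order $h^{-2k/\nu}$, with $\nu=1$, $2$ or $3$.

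This limit comes from the absence of a data term. If a fixed positive multiple of $\|x-X\|^2$ is added to (2), comparison with the spline $\Phi\{t/h,X(t)\}+x_0-\Phi(0,x_0)$ gives mean squared error $O(h^{2k})$ for every $T$.

Our results are asymptotic, and we do not claim that the simulations of Li et al. (2015), with $T=20$, are affected. We have not treated time-varying parameters, nonuniform knots, quadrature error or merely local minimizers.

## Supplementary Material

The proofs combine spline quasi-interpolation with a near-identity change of variables of the kind used in averaging theory (Sanders, Verhulst and Murdock, 2007). Describing a numerical method by a modified problem is the idea of backward error analysis (Hairer, Lubich and Wanner, 2006). The doubled order $2k$ is familiar from Galerkin superconvergence (Hulme, 1972).

We use two standard facts about a cardinal B-spline $B$ of degree $n$ (Strang and Fix, 1973; de Boor, 2001).

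- **(B1)** For $0\le r\le n$, the sum $\sum_{l\in\mathbb Z}(\xi+l)^rB(\xi+l)$ equals the constant $\int s^rB(s)ds$.
- **(B2)** If $s(t)=\sum_js_jB(t/h-j)$, then $h|s_j|\le C\int_K|s|$ for each knot interval $K$ in the support of the $j$th term.

We write $\langle g\rangle=\int_0^1g(\xi,\cdot)d\xi$, and $\partial_z$ for the Jacobian in the state.

### S.1 Proof of Lemma 1

*Step 1: the change of variables.* Let $N$ be the centered cardinal B-spline of degree $k$. Let $j$ run over $\mathbb Z+(k+1)/2$, so that $N(\cdot-j)$ has integer knots. Put $\mu(s)=\int e^{s\xi}N(\xi)d\xi$, and let $a(s)=\sum a_ns^n$ be the Taylor polynomial of $1/\mu$ of degree $2k+1$. Define

$$c_h=\sum_na_nh^nF_n,\qquad \Phi(\xi,z)=\sum_jc_h\{\varphi_{(j-\xi)h}(z)\}N(\xi-j).$$

This map is 1-periodic, Lipschitz and piecewise smooth in $\xi$, and smooth in $z$. If $y$ solves the ODE, then $\Phi\{t/h,y(t)\}=\sum_jc_h\{y(jh)\}N(t/h-j)$, which proves (a).

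Let $Qf=\sum_j\{a(d/ds)f\}(j)N(\cdot-j)$. By (B1), $Q$ reproduces polynomials of degree at most $k$. Also $\Phi(\xi,z)=(Qf)(\xi)$ for $f(s)=\varphi_{(s-\xi)h}(z)$. Taylor expansion of $f$ at $s=\xi$ gives

$$Z(\xi,z):=\Phi(\xi,z)-z=h^{k+1}\beta(\xi)F_{k+1}(z)+O(h^{k+2}),$$

where $\beta=Qp-p$ and $p(s)=s^{k+1}/(k+1)!$. The expansion can be differentiated once in $\xi$ and any number of times in $z$. In particular, $\Phi(\xi,\cdot)$ is a diffeomorphism for small $h$.

Let $b_n$ be the periodic extension of $B_n/n!$ from $[0,1)$. Both $Qp$ and $p-b_{k+1}$ are splines of degree $k$ with integer knots. Their difference $\beta+b_{k+1}$ is 1-periodic, so its B-spline coefficients are all equal and it is constant. Hence $\beta'=-b_k$. Moreover, since $a\mu=1+O(s^{2k+2})$,

$$\langle\Phi\rangle(z)=\int c_h\{\varphi_{sh}(z)\}N(s)ds=z+O(h^{2k+2}).$$

Define

$$R=h^{-1}\partial_\xi\Phi+(\partial_z\Phi)F-F(\Phi)=h^{-1}\partial_\xi Z+(\partial_zZ)F-(\partial_zF)Z+O(h^{2k+2}).$$

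It follows that, with all $z$-derivatives,

$$R=-h^kb_k(\xi)F_{k+1}(z)+O(h^{k+1}),\qquad\langle R\rangle=O(h^{2k+2}). \tag{6}$$

Set $V_h=h^{-2k}\langle|R|^2\rangle=V+O(h)$. For a spline $x$ with averaged path $y$, the chain rule gives

$$x'-F(x)=R(t/h,y)+w,\qquad w=(\partial_z\Phi)u. \tag{7}$$

We square (7) and integrate. Since $\|w\|^2=\{1+O(h^{k+1})\}\|u\|^2$, two terms remain to be estimated.

*Step 2: the square of $R$.* Suppose that $g(\xi,z)$ is periodic in $\xi$ with $\langle g\rangle=0$, and is bounded together with its $z$-derivatives. Let $g_1$ be its primitive in $\xi$ with mean zero. Along $(t/h,y(t))$,

$$g=\frac{d}{dt}(hg_1)-h\,F\cdot\nabla g_1-h\,u\cdot\nabla g_1.$$

The function $F\cdot\nabla g_1$ satisfies the same assumptions as $g$. Applying this identity $2k$ times gives

$$\Big|\int_0^Tg(t/h,y)dt\Big|\le C\big(h+hT^{1/2}\|u\|+h^{2k}T\big).$$

With $g=h^{-2k}|R|^2-V_h$ we obtain

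$$\int_0^T|R(t/h,y)|^2dt=h^{2k}\int_0^TV_h(y)dt+O(\varepsilon\|u\|+\varepsilon^2).$$

*Step 3: the cross term.* Here we use that $x$ is a spline. Let $\chi_i$, $i\in\mathbb Z$, be a smooth partition of unity formed by translates, with $\chi_i$ supported in $[i-1,i+1]$. For those $\chi_i$ that do not vanish on $[0,T]$, put

$$W_i=[i-2,i+2]\cap[0,T],\qquad\eta_i=\|u\|_{L^2(W_i)}.$$

Let $y_i$ be an exact solution that agrees with $y$ at one point of $W_i$. Put

$$x_i=\Phi(t/h,y_i),\qquad v_i=x-x_i,\qquad \rho_i=x_i'-F(x_i)=R(t/h,y_i).$$

By (a), $v_i$ is a spline. Gronwall's inequality gives $|y-y_i|+|v_i|\le C\eta_i$ on $W_i$, and hence $R(t/h,y)=\rho_i+O(h^k\eta_i)$. Subtracting $\rho_i$ from (7) gives

$$w=v_i'-\{F(x)-F(x_i)\}+O(h^k\eta_i)=v_i'-\partial_zF(y_i)v_i+O(\eta_i^2+h^k\eta_i).$$

The first equality shows that $\|v_i'\|_{L^2(W_i)}\le C\eta_i$. The second gives

$$\int_0^T\chi_iR(t/h,y)\cdot w\,dt=\int_0^T\chi_i\rho_i\cdot\{v_i'-\partial_zF(y_i)v_i\}dt+O(h^k\eta_i^2+h^{2k}\eta_i). \tag{8}$$

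By (6), we may replace $\rho_i$ by $(R-\langle R\rangle)(t/h,y_i)$ within this remainder. The integral on the right is then a sum of two terms of the form

$$h^k\int_0^Tg(t/h,t)\cdot s(t)\,dt.$$

Here $s$ is $v_i'$ or $v_i$. The function $g(\xi,t)$ is periodic with mean zero in $\xi$, is bounded together with its $t$-derivatives, and vanishes for $t$ outside the support of $\chi_i$.

Expand $s$ in B-splines $B(t/h-j)$ of degree $k-1$ or $k$, with the appropriate index set. For each $j$, expand $g$ in its second argument about $jh$ to degree $k-1$. Each polynomial term contributes a multiple of

$$\int g_r(\xi)(\xi-j)^rB(\xi-j)d\xi,\qquad r\le k-1,$$

where $g_r$ is periodic with mean zero. This integral vanishes by (B1). Therefore

$$\Big|\int_{\mathbb R}g(t/h,t)B(t/h-j)dt\Big|\le Ch^{k+1}.$$

By (B2), the B-splines supported inside $[0,T]$ contribute at most $Ch^k\int_{W_i}|s|\le Ch^k\eta_i$ to $\int_0^T g\cdot s$. Each of the boundedly many B-splines that cross an endpoint contributes at most $Ch|s_j|\le Ch^{1/2}\eta_i$, and does so for only boundedly many $i$.

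Now sum (8) over $i$, using $\sum\eta_i^2\le C\|u\|^2$ and $\sum\eta_i\le CT^{1/2}\|u\|$. The cross term is $O(h^k\|u\|^2+\varepsilon\|u\|)$, which proves (3). ∎

The constants involve only finitely many derivatives of $F$. They are therefore uniform for $\theta$ near $\theta_0$.

### S.2 Comparison splines

Let $z_h$ be the point that $\Phi(0,\cdot)$ maps to the prescribed initial value. The averaged path of every admissible spline starts at $z_h$. Put

$$y^\circ(t)=\varphi_t(z_h),\qquad x^\circ(t)=\Phi\{t/h,y^\circ(t)\}.$$

The spline $x^\circ$ is admissible, has zero control, and satisfies $J(x^\circ)\le Ch^{2k}T$. The next lemma produces splines with other controls.

**Lemma 2** *In the setting of Lemma 1, let $y^*$ be a smooth path on $[-1,T+1]$ with $y^*(0)=z_h$. Suppose that $u^*=(y^*)'-F(y^*)$ vanishes for $t\le1$, and that $|u^*|+|(u^*)'|\le\delta\le1$. Then there is an admissible spline whose averaged path and control satisfy $|y-y^*|+|u-u^*|\le Ch\delta$.*

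*Proof.* Take $x(t)=\sum_jc_h\{y^*(jh)\}N(t/h-j)$. It equals $x^\circ$ near $t=0$, so it is admissible. Put

$$d(s,t)=c_h\{y^*(t+s)\}-c_h[\varphi_s\{y^*(t)\}]=\int_0^s\partial_z(c_h\circ\varphi_{s-\sigma})\{y^*(t+\sigma)\}\,u^*(t+\sigma)d\sigma .$$

The function $\tilde d(s,t)=d(s,t)-s\,\partial_sd(0,t)$ is $O(\delta s^2)$, and its first derivatives are $O(\delta|s|)$. By (B1) and the symmetry of $N$, we have $\sum_j(jh-t)N(t/h-j)=0$. Thus

$$\Phi(t/h,y)-\Phi(t/h,y^*)=\sum_j\tilde d(jh-t,t)N(t/h-j).$$

The right side is $O(\delta h^2)$, and its derivative is $O(\delta h)$. Since $\partial_z\Phi$ is close to the identity and $h^{-1}\partial_\xi\partial_z\Phi$ is bounded, we get $y-y^*=O(\delta h^2)$ and $(y-y^*)'=O(\delta h)$. ∎

### S.3 Proof of Theorem 1

*Localization.* Cut $F$ off outside a large ball and construct $\Phi$ for the resulting field. The spline $x^\circ$ stays in the ball, so $J(\hat X)\le Ch^{2k}T$ for the original field.

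Under (A2) or (A3), as long as $\hat X$ stays in a fixed closed annulus around the true orbit,

$$|E\{\hat X(t)\}-E\{\hat X(0)\}|\le C\{TJ(\hat X)\}^{1/2}\le Ch^kT.$$

Hence $\hat X$ never leaves the annulus if $h^kT$ is small.

Under (A1), choose a compact neighborhood $K_0$ of the cycle and of $x_0$ inside the basin, and a time $t_*$ with $\varphi_{t_*}(K_0)\subset\operatorname{int}K_0$. Suppose that $h^{2k}T$ is small. Gronwall's inequality and induction show that $\hat X(nt_*)\in K_0$ whenever $nt_*\le T$, and that $\hat X$ stays in a fixed compact subset of the basin.

In each case the cutoff has no effect on $J(\hat X)$, and Lemma 1 applies.

*The basic inequality.* Let $y$ and $u$ belong to $\hat X$, and put $\Delta=\int_0^T\{V_h(y)-V_h(y^\circ)\}dt$. From (3) and $J(\hat X)\le J(x^\circ)+h^{2k+1}$,

$$\tfrac12\|u\|^2\le h^{2k}|\Delta|+C\varepsilon^2. \tag{9}$$

We claim that

$$\sup_t|y-y^\circ|\le CT^{\alpha}\|u\|,\qquad|\Delta|\le CT^{\gamma}\|u\|, \tag{10}$$

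where $(\alpha,\gamma)$ is $(\frac12,\frac12)$, $(\frac12,\frac32)$ or $(\frac32,\frac32)$ under (A1), (A2) or (A3), respectively.

*Proof of (10) under (A1).* The basin of a hyperbolic attracting cycle is foliated by isochrons. These are transverse to $F$, and their tangent vectors contract exponentially (Guckenheimer, 1975). Thus, uniformly on compact subsets of the basin and for some $\lambda>0$,

$$\partial_z\varphi_t(z)v=\ell(z,v)F\{\varphi_t(z)\}+O(e^{-\lambda t}|v|),\qquad|\ell(z,v)|\le C|v|.$$

In particular, $\partial_z\varphi_t$ is bounded for $t\ge0$. So is the gradient of $U_t(z)=\int_0^tV_h\{\varphi_s(z)\}ds$, because $\nabla V_h\cdot F$ is a total derivative along the flow. Now (10) follows from the identities

$$y(t)-y^\circ(t)=\int_0^t\partial_z\varphi_{t-s}\{y(s)\}u(s)ds,\qquad\Delta=\int_0^T\nabla U_{T-t}\{y(t)\}\cdot u(t)dt.$$

They are obtained by differentiating $\varphi_{t-s}\{y(s)\}$ in $s$, and $\int_0^tV_h(y)+U_{T-t}\{y(t)\}$ in $t$.

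*Proof of (10) under (A2) and (A3).* Write $e(t)=E\{y(t)\}$. Then

$$e'=\nabla E\cdot u,\qquad\{\psi(y)\}'=\omega(e,\theta)+\nabla\psi\cdot u. \tag{11}$$

Thus $|e(t)-e(0)|\le CT^{1/2}\|u\|$. The phases of $y$ and $y^\circ$ differ by at most $CT^{3/2}\|u\|$, and by at most $CT^{1/2}\|u\|$ under (A2). This gives the first bound in (10).

For smooth $f$, let $G_f(e,\psi)=\omega(e,\theta)^{-1}\int_0^\psi\{f(e,\sigma)-\bar f(e)\}d\sigma$. Then $F\cdot\nabla G_f=f-\bar f(E)$, so

$$\int_0^tf(y)=\int_0^t\bar f(e)+G_f\{y(t)\}-G_f\{y(0)\}-\int_0^t\nabla G_f\cdot u. \tag{12}$$

Applying (12) with $f=V_h$ to both $y$ and $y^\circ$ gives the second bound.

*Conclusion.* By (9) and (10),

$$\|u\|\le C(h^{2k}T^\gamma+h^{k+1/2}). \tag{13}$$

We also have $|\hat X-y|\le Ch^{k+1}$ and $|y^\circ-X|\le Ch^{k+1}T^{\alpha-1/2}$. The theorem follows, since $\alpha+\gamma=\nu$ and $\alpha\le\nu/2$. ∎

Under (A3), the proof of (13) requires only that $h^kT$ be small. It is uniform over parameters and initial values near $(\theta_0,x_0)$.

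### S.4 Proof of Theorem 2

Put $S=h^{2k}T^{3/2}$, so that $S^2=h^{2k}A$ and $T^{1/2}S=A/T$. The assumptions give

$$T\to\infty,\qquad A/T\to0,\qquad\varepsilon=o(S),\qquad h^{k+1}=o(A/T).$$

For the last relation, note that $A/h\to\infty$ implies $A/T\gg h^{(2k+2)/3}$. By (13), the control of $\hat X$ satisfies $\|u\|=O(S)$.

*Step 1: reduction to one variable.* Consider any sequence of admissible splines with $\|u\|=O(S)$. By (11), $e(t)-e(0)=O(A/T)$ uniformly in $t$. Equation (12) with $f=|\nabla E|^2$ gives

$$\int_0^t|\nabla E(y)|^2=Dt+o(T)\quad\text{uniformly for }t\le T. \tag{14}$$

Define

$$p(t)=(1-t/T)\nabla E\{y(t)\},\qquad I=\frac1A\int_0^T\{e(t)-e(0)\}dt=O(1).$$

Integration by parts gives $\int_0^Tp\cdot u=AI/T$ and, by (14), $\|p\|^2=DT/3+o(T)$. Decompose $u=\zeta p+u^\perp$, with $u^\perp$ orthogonal to $p$ in $L^2[0,T]$. Then

$$\zeta=\frac{3A}{DT^2}\{I+o(1)\},\qquad\frac{\|u\|^2}{S^2}=\frac{3I^2}{D}+\frac{\|u^\perp\|^2}{S^2}+o(1). \tag{15}$$

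By (11), uniformly in $t$,

$$\psi\{y(t)\}-\psi\{y^\circ(t)\}=\omega'\int_0^t\{e-e(0)\}+o(A). \tag{16}$$

At $t=T$ this difference is $A\omega'I+o(A)$. Also $\psi(y^\circ)-\psi(X_h)=O(h^{k+1}T)$, which is both $o(A)$ and $o(1)$.

Apply (12) with $f=V_h$. The functions $\bar V_h$ and $G_{V_h}$, formed at $\theta_h$, converge with their first derivatives to $\bar V$ and $G_V$, formed at $\theta_0$. The last integral in (12) is $O(A/T)$. Hence

$$\Delta=AP'I+G(\psi_T+A\omega'I)-G(\psi_T)+o(A).$$

Together with (3) and (15), this yields

$$\frac{J(x)-J(x^\circ)}{S^2}=M_h(I)+\frac{\|u^\perp\|^2}{S^2}+o(1). \tag{17}$$

*Step 2: a matching comparison spline.* The last term of $M_h(I)$ is at most $C|I|$ in absolute value. Thus $M_h$ has a minimizer $I^*$ that is bounded in $h$. Let $\chi$ be a fixed smooth function equal to 0 for $t\le1$ and to 1 for $t\ge2$. Solve

$$(y^*)'=F(y^*)+\frac{3AI^*}{DT^2}\,\chi(t)(1-t/T)\nabla E(y^*),\qquad y^*(0)=z_h.$$

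The energy changes by $O(A/T)=o(1)$, so this path stays in the annulus. Lemma 2, with $\delta=CA/T^2$, gives an admissible spline for which $I=I^*+o(1)$ and $\|u^\perp\|=o(S)$.

Let $I_h$ be the value of $I$ for $\hat X$. Compare the two splines in (17), noting that $h^{2k+1}=o(S^2)$. We obtain $M_h(I_h)=\min M_h+o(1)$, and $\|u^\perp\|=o(S)$ for $\hat X$.

*Step 3: the shape of the error.* By (11), (14) and (15),

$$e(t)-e(0)=\zeta\int_0^t(1-s/T)|\nabla E(y)|^2ds+o(T^{1/2}S)=\tfrac32I_hh^{2k}(2Tt-t^2)+o(A/T).$$

Since $\hat X-y=O(h^{k+1})=o(A/T)$, this proves (4). Substitution in (16) proves (5).

Finally, uniformly on bounded sets, the last term of $M_h(I)$ is $\omega'G'(\psi_T)I+o(1)$ if $A\to0$, and $o(1)$ if $A\to\infty$. Minimizing the resulting quadratics gives the two stated limits. ∎

### S.5 Proof of Theorem 3

Each part is proved by contradiction along a subsequence, on which $T\to\infty$. In case (i), let $P$ denote the time average of $V$ over the cycle. In every case $P>0$, because a nonconstant periodic solution is not a polynomial.

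We first show that consistency implies

$$J(\hat X)\ge h^{2k}T\{P-o(1)\}. \tag{18}$$

Divide $[0,T]$ at knots into windows of length between 1 and 3, and fix a small $\delta>0$. All but $o(T)$ of the windows contain a time at which $|\hat X-X|\le\delta$. Let $W$ be such a window, and let $J_W$ be its contribution to $J(\hat X)$.

If $J_W\le\delta^2$, Gronwall's inequality gives $|\hat X-X|\le C\delta+o(1)$ throughout $W$. Lemma 1, applied on $W$, then gives

$$J_W\ge h^{2k}\Big\{\int_WV(X)dt-C\delta-o(1)\Big\}.$$

If $J_W>\delta^2$, the same bound holds trivially for small $h$. Summing over these windows and letting $\delta\to0$ proves (18).

*(i)* Take a path with bounded speed that equals $x_{0,h}$ for $t\le1$ and equals an equilibrium of $F(\cdot,\theta_h)$ for $t\ge2$. Use its values at the points $jh$ as B-spline coefficients. The resulting spline is admissible, and its residual is bounded and vanishes for $t\ge3$. Thus $\inf J\le C$, which contradicts (18) if $h^{2k}T\to\infty$.

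*(ii)* Suppose that $h^{2k}T^2\ge c_0>0$. Fix a small number $d$ with $dP'<0$, and solve

$$(y^*)'=F(y^*)+\frac dT\,\chi(t)\frac{\nabla E(y^*)}{|\nabla E(y^*)|^2},\qquad y^*(0)=z_h.$$

Then $E\{y^*(t)\}=e_0+d\cdot(t/T)+o(1)$. By Lemmas 1 and 2 and equation (12),

$$\inf J\le\frac{Cd^2}T+h^{2k}T\Big\{\int_0^1\bar V(e_0+sd)\,ds+o(1)\Big\}\le h^{2k}T\Big\{P+\tfrac12dP'+C(1+c_0^{-1})d^2+o(1)\Big\}.$$

For small $|d|$ this contradicts (18).

*(iii)* By (ii), $h^kT\to0$. Suppose that $A=h^{2k}T^3\to\infty$, so that Theorem 2 applies. Define

$$\Theta(s)=\int_0^{sT}\big[\omega\{e(t),\theta_h\}-\omega(e_0,\theta_0)\big]dt,\qquad0\le s\le1.$$

We have $\int_0^T|u|=O(A/T)=o(1)$, and the coordinates for $\theta_h$ converge to those for $\theta_0$. By (11), the phase difference between $\hat X(sT)$ and $X(sT)$ is therefore $\Theta(s)+o(1)$ modulo 1. Consistency forces $\operatorname{dist}(\Theta,\mathbb Z)\to0$ in $L^2[0,1]$.

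On the other hand, Theorem 2 gives constants $r_h$ such that, uniformly in $s$,

$$\Theta'(s)=r_h-\tfrac14A\,DP'\omega'(2s-s^2)+o(A).$$

Put $L_h=|r_h|+A$, which tends to infinity. Since $DP'\omega'\ne0$, along a further subsequence $\Theta'/L_h$ converges uniformly to a nonzero polynomial. On some fixed subinterval, $\Theta$ is then monotone with $cL_h\le|\Theta'|\le CL_h$. For a fixed positive fraction of that subinterval it is at distance at least $1/4$ from $\mathbb Z$. This is a contradiction. ∎
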